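# Sparse Recovery Is Intractable Far Below the Spark Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every $2k$ columns of a matrix are linearly independent, its measurements determine every $k$-sparse signal. Orthogonal Least-Squares (OLS) and other efficient methods are known to succeed only under stronger conditions. We show that efficiency itself requires such conditions. Unless NP has randomized quasi-polynomial-time algorithms, no efficient algorithm recovers $k$-sparse signals in dimension $m$ from all full-spark matrices with $n$ rows, even when $k\le 2^{(\log m)^{\varepsilon}}$ and $n\ge 2^{(\log m)^{1-\varepsilon}}$. Thus no polynomial in $k$ and $\log m$ is a sufficient number of measurements in general position. The proof also gives hardness of decoding binary linear codes far inside the unique decoding radius. Under the randomized Exponential Time Hypothesis, we further show that the standard coherence and sparse eigenvalue conditions are nearly optimal among all polynomial-time algorithms.

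**Index Terms:** compressed sensing, orthogonal least-squares, spark, exact recovery, computational hardness

## 1. Introduction

A basic task in compressed sensing and variable selection is to find a vector $\beta\in\mathbb R^m$ with $k$ nonzero entries from measurements
$$y=A\beta,\qquad A\in\mathbb R^{n\times m},$$
which may also be corrupted by noise. The *spark* of $A$ is the least number of linearly dependent columns. All $k$-sparse vectors are identifiable exactly when the spark exceeds $2k$ [1]. In particular, $n=2k$ measurements suffice if $A$ has *full spark*, meaning that every $n$ columns are independent.

Efficient algorithms ask for more. The Exact Recovery Condition (ERC) guarantees success of Orthogonal Matching Pursuit [2] and of OLS [3], and it holds when the coherence is below $1/(2k-1)$. Hashemi and Vikalo [4] studied OLS under bounded noise. They gave guarantees for fixed matrices satisfying an ERC, and for random matrices with $O(k\log m)$ rows. Basis pursuit succeeds under a lower bound on sparse eigenvalues [5]. For arbitrary matrices, efficient prediction is possible when the support is random [6]. These results raise the question of whether a better algorithm could recover every sparse signal from *any* $O(k\log m)$ measurements in general position.

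The classical lower bounds do not answer this question. Sparse approximation is NP-hard [7], is hard to approximate [8], and remains hard under coherence restrictions [9], but those results do not promise a spark above $2k$. The bounds in [10, 11] concern noisy regression with ill-conditioned designs. The bound in [12] concerns approximate minimization and assumes a Small-Set Expansion hypothesis. Over finite fields, the corresponding question is the complexity of bounded-distance decoding [13]. Dumer, Micciancio and Sudan [14] proved hardness at every fixed fraction of the minimum distance *above* one half. We know of no earlier proof of hardness below one half, over the reals or over finite fields, from a worst-case assumption on satisfiability.

In this paper we prove that recovery is hard even when the spark exceeds every polynomial in $k$. We also prove hardness for incoherent matrices with bounded restricted condition number.

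Our matrices express agreement between local views of a satisfying assignment, as in [15]. The views are restrictions of polynomials to planes, as in [16]; related tests were applied to lattice problems in [17, 18]. The obstacle to a large spark is that a few views on a single plane may already be linearly dependent. We remove it by making evaluation at a random point nearly injective on sets far larger than the number of planes. This uses the lossless expansion of multiplicity codes, discovered by Kalev and Ta-Shma [19].

Section 2 sets up the construction and proves three lemmas. Section 3 treats matrices of large spark, Section 4 treats incoherent matrices, and Section 5 concludes.

## 2. Preliminaries and Notations

Logarithms are to base two. In the *recovery problem*, the input consists of an integer matrix $A$, an integer $k$, and $y=A\beta$, where $\beta\in\{0,1\}^m$ has $k$ ones. The algorithm must output $\beta$ with probability at least $2/3$.

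*Unambiguous 3-SAT* asks to distinguish formulas with exactly one satisfying assignment from unsatisfiable ones. We use two known facts about it.

- If it has a randomized algorithm running in time $2^{\operatorname{polylog}N}$, then $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{\operatorname{polylog}N})$ [21].
- The randomized Exponential Time Hypothesis (ETH) states that, for some $\gamma>0$, 3-SAT on $N$ variables has no randomized $O(2^{\gamma N})$-time algorithm. By isolation [22] and sparsification [23], it implies the same, with some $\gamma_0>0$, for unambiguous 3-SAT with a bounded number of occurrences of each variable.

**Plane systems.** Let $q$ be prime, $r\ge3$ and $2\le g\le q$. A *line* in $\mathbb F_q^r$ is obtained by fixing all but one coordinate, and a *plane* by fixing all but two. There are $k=\binom r2q^{r-2}$ planes, each containing $2q$ lines. We write $\pi\sim\pi'$ if two planes intersect in a line, and in sums over such unordered pairs $\ell$ denotes that line. A *subgrid* $G$ is a product of $r$ subsets of $\mathbb F_q$ of size $g$. Its lines and planes are those that meet it.

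A *plane system* assigns to each plane $\pi$ a finite set of functions on $\pi$, called *labels*. For a set $T$ of labels, $T(p)$ is the set of their values at a point $p$, and $T(\ell)$ is the set of their restrictions to a line $\ell$. We need two properties.

- The system is *rigid* if each plane has a distinguished *true* label, the true labels agree wherever their planes meet, and the following holds. Whenever one label is chosen on each plane of a subgrid $G$ and these labels agree at the points of $G$, all of them are true. The other labels are called *false*.
- The system is *$(s,\eta)$-lossless* if every set $T$ of at most $s$ labels on a plane $\pi$ satisfies
$$\mathbb E_{p\in\pi}|T(p)|\ge(1-\eta)|T|. \tag{1}$$

Since $|T(\ell)|\ge|T(p)|$ for $p\in\ell$, inequality (1) also holds for a random line of $\pi$.

Let $z$ be a vector indexed by the pairs $(\pi,f)$ with $f$ a label on $\pi$, and let $z_\pi$ be its part on $\pi$. Its marginal on a line is
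$$z_{\pi,\ell}(h)=\sum_{f|_\ell=h}z_\pi(f).$$
The *agreement matrix* $B$ maps $z$ to the list of differences $z_{\pi,\ell}-z_{\pi',\ell}$ over all $\pi\sim\pi'$. Its entries lie in $\{0,\pm1\}$. For a nonnegative vector $w$ we also put $\widehat w_{\pi,\ell}(h)=\max_{f|_\ell=h}w_\pi(f)$, where an empty maximum is zero.

The first lemma is a simple form of the argument in [19].

**Lemma 2.1.** *Let $T$ be a nonempty set of polynomials in $X$ of degree at most $d<q$, with coefficients in $\mathbb F_q^J$. Suppose $(d\sigma+1)|T|<2^\sigma$. Then some $f\in T$ is alone in its residue class modulo $(X-a)^\sigma$ for all but at most $d\sigma$ values $a\in\mathbb F_q$.*

*Proof.* Identify $\mathbb F_q^J$ with the field $\mathbb F_{q^J}$. For a multilinear polynomial $Q(Y_0,\dots,Y_{\sigma-1})$ over this field, put $Q[f]=Q(f,f',\dots,f^{(\sigma-1)})$. This has degree at most $d\sigma$ in $X$. By counting dimensions, some nonzero $Q$ satisfies $Q[f]=0$ for all $f\in T$.

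Choose such a $Q$ whose last variable $Y_j$ has the least possible index. Write $Q=SY_j+U$, where $S\neq0$ and $U$ involve only earlier variables. By minimality, some $f\in T$ has $S[f]\ne0$.

Let $a$ be a point with $S[f](a)\ne0$. Suppose that $f+h\in T$, where $h\ne0$ vanishes at $a$ to exact order $e\ge\sigma$. Then
$$0=Q[f+h]-Q[f]=S[f]\,h^{(j)}+E,$$
where $E$ lies in the ideal generated by $h,\dots,h^{(j-1)}$. The first term vanishes to exact order $e-j$, because $e\le d<q$. The term $E$ vanishes to higher order, which is a contradiction. ∎

We use the lemma through the following observation. Suppose we are given $q$ maps on $T$, and every nonempty subset of $T$ has an element that is alone in its fiber, within that subset, for all but $b$ of the maps. Removing such elements one at a time shows that the average size of the image of $T$ is at least $(1-b/q)|T|$.

The next lemma says that sparse weights which nearly agree must be concentrated on true labels.

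**Lemma 2.2.** *Consider a rigid $(s,\eta)$-lossless system and put $\Gamma=2r^3g^{r+1}$. Every $s$-sparse vector $w\ge0$ satisfies*
$$\sum_{\pi}\sum_{f\text{ false}}w_\pi(f)\le\Gamma\Big(\eta\|w\|_1+\frac1q\sum_{\pi\sim\pi'}\|\widehat w_{\pi,\ell}-\widehat w_{\pi',\ell}\|_1\Big). \tag{2}$$

*Proof.* Each term in (2) is the integral over $u>0$ of the same term for the indicator of $\{w>u\}$. We may therefore assume that each $w_\pi$ is the indicator of a set $T_\pi$.

Fix a subgrid $G$ and define, summing over its points and planes,
$$\Delta=\sum_{\pi}\sum_{p\in\pi\cap G}\big(|T_\pi|-|T_\pi(p)|\big)+\sum_{\pi\sim\pi'}|T_\pi(\ell)\,\triangle\,T_{\pi'}(\ell)|.$$
We claim that, for every plane $\pi_0$ of $G$, the set $T_{\pi_0}$ has at most $(g+1)\Delta$ false labels. In proving this we consider only labels in the sets $T_\pi$.

Let $p\in G$ and let $v$ be the value at $p$ of some label. Call $(p,v)$ *regular* if each plane through $p$ has exactly one label with value $v$ at $p$, and these labels agree on all common lines.

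The planes through $p$ are connected under $\sim$. Hence $(p,v)$ is regular unless two labels on one plane take the value $v$ at $p$, or a member of one of the symmetric differences does. Writing $I_p$ for the number of irregular pairs at $p$, we obtain $\sum_pI_p\le g\Delta$.

Fix $p_0\in\pi_0\cap G$. The *parent* $p^-$ of a point $p\neq p_0$ is obtained by resetting the last coordinate in which $p$ differs from $p_0$. Given $f\in T_{\pi_0}$, we try to define a function $F$ on $G$. Put $F(p_0)=f(p_0)$. If $(p^-,F(p^-))$ is regular, take a plane containing $p^-$ and $p$, take its label with value $F(p^-)$ at $p^-$, and let $F(p)$ be the value of that label at $p$. By regularity, the choice of plane does not matter. Say that $f$ *fails at $p$* if $(p,F(p))$ is defined and irregular.

Fix a plane $\pi_p$ containing $p^-$ and $p$, with $\pi_{p_0}=\pi_0$. A step between two regular pairs can be reversed. Distinct labels that fail at $p$ therefore lead to distinct labels on $\pi_p$, each with an irregular value at $p$. There are at most $I_p+|T_{\pi_p}|-|T_{\pi_p}(p)|$ of these. Summing over $p$, at most $(g+1)\Delta$ labels fail.

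Suppose that $f$ never fails, so that all pairs $(p,F(p))$ are regular. Call a line of $G$ *coherent* if some label equals $F$ at all its points in $G$. By regularity, if a label on a plane containing a coherent line matches $F$ at one of these points, it matches at all of them.

Let $G^{(i)}$ consist of the points of $G$ that agree with $p_0$ beyond coordinate $i$. We show by induction on $i$ that the lines of $G^{(i)}$ in directions $1,\dots,i$ are coherent. Those in direction $i$ are coherent by construction. For a line in direction $j<i$, consider the plane through it with directions $j$ and $i$. This plane meets $G^{(i-1)}$ along a coherent line, so one of its labels equals $F$ there. Following the lines in direction $i$, that label equals $F$ at all points of $G$ in the plane. This completes the induction.

Consequently every plane of $G$ has a label that equals $F$ at its points in $G$. On $\pi_0$ this label is $f$. By rigidity $f$ is true, which proves the claim.

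Finally, average over a uniformly random $G$ and a uniformly random plane $\pi_0$ of $G$. A subgrid has at most $r^2g^r$ incident point-plane pairs and at most $r^3g^r$ pairs $\pi\sim\pi'$. The full grid has $k$ planes and at least $kq$ pairs $\pi\sim\pi'$. Symmetry and (1) now give (2). ∎

**Encoding a formula.** We use the standard description of vanishing on a grid by quotient polynomials [24], with unknowns packed into vectors as in [25]. Let $q>7$.

Given a 3-CNF formula, introduce a *left* unknown for each clause and a *right* unknown for each variable that occurs. An equation of degree at most $7$ confines each left unknown to numbers representing the satisfying assignments of its clause. For each variable of the clause, an equation of degree at most $6$ expresses the right unknown as a function of the left one. Over any field $\mathbb F\supseteq\mathbb F_q$, the solutions correspond bijectively to the satisfying assignments.

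Let $H\subseteq\mathbb F_q$ have size $D$. On each side, place the unknowns in blocks of size $u$ indexed by $H^\rho$, filling empty places with new unknowns that are required to be zero. Assign each equation to a pair of blocks $h\in H^{2\rho}$ containing its unknowns. Suppose each pair receives at most $u'$ equations. List them as $e_{h,1}=0,\dots,e_{h,u'}=0$, padding with zero polynomials.

Write $\xi=(x,x')$, where $x$ and $x'$ each consist of $\rho$ variables. A *candidate* $W$ consists of:

- vectors $P(x)$ and $\widetilde P(x')$ of $u$ polynomials each, with individual degrees below $D$;
- polynomials $Q_{l,i}(\xi)$ for $l\le u'$ and $i\le2\rho$, of degree below $D$ in each of $\xi_1,\dots,\xi_{i-1}$, below $7D$ in $\xi_i$, and below $8D$ in each later variable.

Let $\delta_h$ be the Lagrange basis on $H^{2\rho}$, and let $Z(t)=\prod_{a\in H}(t-a)$. A candidate is a *solution* if
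$$\sum_h\delta_h(\xi)\,e_{h,l}\big(P(x),\widetilde P(x')\big)=\sum_{i}Z(\xi_i)\,Q_{l,i}(\xi)\qquad(l\le u'). \tag{3}$$
Both sides have individual degrees below $8D$. By successive division by $Z(\xi_1),Z(\xi_2),\dots$, suitable $Q_{l,i}$ exist exactly when the left side vanishes on $H^{2\rho}$, and they are then unique. So the solutions over $\mathbb F$ correspond bijectively to the satisfying assignments, and their coefficients lie in $\mathbb F_q$.

In both applications we write candidates in variables $t_1,\dots,t_r$ so that two conditions hold. Each component ranges over a tensor product $V_1\otimes\dots\otimes V_r$, where $V_i\subseteq\mathbb F[t_i]$ consists of polynomials of degree below $g$. Both sides of (3) have individual degrees below $g$.

We also choose pairwise coprime nonconstant polynomials $\omega_a\in\mathbb F[t]$ for $a\in\mathbb F_q$. The *value* of a candidate at $p\in\mathbb F_q^r$ is its residue modulo $\omega_{p_1}(t_1),\dots,\omega_{p_r}(t_r)$. A *local solution* on a plane is the residue of a candidate modulo the $r-2$ moduli of the fixed coordinates, provided that (3) holds modulo these. By the degree bounds, a local solution is determined by its values on any $g\times g$ grid in the plane. We regard it as a function on the plane.

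**Lemma 2.3.** *Suppose that local solutions, one on each plane of a subgrid $G=\prod_iG_i$, agree at the points of $G$. Then they are the residues of a single solution.*

*Proof.* Put $R_i=\mathbb F[t_i]/\prod_{a\in G_i}\omega_a(t_i)$. The polynomials of degree below $g$ embed in $R_i$. By the Chinese remainder theorem, the common values on $G$ define an element of $R_1\otimes\dots\otimes R_r$ for each component.

The planes with free direction $i$ show that this element lies in the subspace obtained by replacing $R_i$ with $V_i$. The intersection of these subspaces is $V_1\otimes\dots\otimes V_r$, so the values come from a candidate. This candidate satisfies (3) in $R_1\otimes\dots\otimes R_r$, and hence identically, by the degree bounds. Its residues equal the given local solutions because they have the same values on $G$. ∎

Suppose that all labels are local solutions. If the formula has a unique satisfying assignment and the residues of the corresponding solution are labels, Lemma 2.3 shows that the system is rigid. If the formula is unsatisfiable, it shows that no indicator vector $\beta$ selecting one label per plane satisfies $B\beta=0$.

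## 3. Hardness under the Spark Condition

A spark of $2k+1$ is enough for recovery by exhaustive search. The following theorem shows that a far larger spark is not enough for efficient recovery.

**Theorem 3.1.** *Fix $0<\varepsilon<1/2$ and assume $\mathrm{NP}\not\subseteq\mathrm{RTIME}(2^{\operatorname{polylog}N})$. No randomized quasi-polynomial-time algorithm solves the recovery problem with $k\le2^{(\log m)^\varepsilon}$ under either one of the following promises, where $s\ge2^{(\log m)^{1-\varepsilon}}$.*

*(a) The entries of $A$ lie in $\{0,\pm1\}$, and $\|Az\|_1\ge\frac14\|z\|_1$ for all $s$-sparse $z$.*

*(b) The matrix $A$ has $s$ rows and full spark.*

*Proof.* Take an instance of unambiguous 3-SAT with at most $N=2^\rho$ variables and at most $N$ clauses, where $N$ is large. Encode it with $D=2$, $u=1$ and $u'=3$. Put
$$r=2\rho,\qquad t_i=\xi_i,\qquad g=16,\qquad \sigma=\rho^{\lceil4/\varepsilon\rceil},\qquad s=2^{\lfloor\sigma/2\rfloor}.$$
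The number $\Gamma$ in Lemma 2.2 is polynomial in $N$. Choose a prime $q\in[\Gamma^2,2\Gamma^2]$, and take
$$\mathbb F=\mathbb F_q(X),\qquad \omega_a(t)=t-(X-a)^\sigma .$$
Thus taking a value means substituting $t_i=(X-p_i)^\sigma$. The labels are the local solutions whose coefficients are polynomials in $X$ of degree at most $15(r-2)\sigma$. They include the residues of every solution.

*The system is lossless.* Let $T$ be a nonempty set of at most $s$ labels on a plane with free variables $t_i,t_j$. Put $d=15r\sigma$. For large $N$ we have $d<q$ and $(d\sigma+1)s<2^\sigma$. Write each label as
$$f=\sum_{e=0}^{15}f_e\,t_i^e .$$
Here $f_e$ is a vector-valued polynomial in $X$ that collects all components and all powers of $t_j$.

Choose $f_0$ by Lemma 2.1 among the zeroth coefficients occurring in $T$. Choose $f_1$ in the same way among the members with that zeroth coefficient, and continue. This selects an element $f\in T$.

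Suppose that another member $\tilde f$ has the same image under $t_i=(X-a)^\sigma$, and let $e$ be the first index with $\tilde f_e\ne f_e$. Dividing the difference of the images by $(X-a)^{\sigma e}$ gives
$$\tilde f_e\equiv f_e\pmod{(X-a)^\sigma}.$$
So $a$ is one of at most $16d\sigma$ exceptional values. By the observation after Lemma 2.1, the substitution retains on average a fraction at least $1-16d\sigma/q$ of $T$. The same argument applies to the image and the variable $t_j$. Hence (1) holds with $\eta=32d\sigma/q$. For large $N$, this gives $2r\Gamma\eta\le1/4$.

*The matrix.* Let $M$ map $z$ to the $k$ sums $\sum_fz_\pi(f)$. Set
$$A=\begin{bmatrix}M\\B\end{bmatrix},\qquad y=\begin{bmatrix}\mathbf 1\\0\end{bmatrix}.$$
Suppose the formula is uniquely satisfiable. Then the system is rigid, and $y=A\beta$ for the indicator $\beta$ of the true labels.

We pass from expansion to an $\ell_1$ bound in the manner of [20]. Let $z$ be $s$-sparse and put $w=|z|$. The triangle inequality gives
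$$\big\|\,\widehat w_{\pi,\ell}-|z_{\pi,\ell}|\,\big\|_1\le\|w_\pi\|_1-\|\widehat w_{\pi,\ell}\|_1 .$$
By (1), applied to the level sets of $w_\pi$, the average of the right side over the $2q$ lines of $\pi$ is at most $\eta\|w_\pi\|_1$. Each of these lines lies in $r-2$ other planes. Lemma 2.2 therefore yields
$$\sum_\pi\sum_{f\text{ false}}|z_\pi(f)|\le\Gamma\Big(2r\eta\|z\|_1+\frac{\|Bz\|_1}q\Big)\le\frac14\|z\|_1+\|Bz\|_1 .$$
On each plane, the modulus of the true entry is at most $|(Mz)_\pi|$ plus the total modulus of the false entries. Hence
$$\|z\|_1\le\|Mz\|_1+2\|Bz\|_1+\tfrac12\|z\|_1,$$
which is the inequality in (a).

*Size.* We have $\log k=O(\rho^2)$. A label consists of $O(\rho d)$ elements of $\mathbb F_q$, so all labels can be listed in time $2^{O(\rho^3\sigma)}$. Take the direct sum of $A$ with an identity matrix so that $\log m=\rho^4\sigma$, and pad $y$ and $\beta$ with zeros. This preserves the inequality in (a). The choice of $\sigma$ gives the stated bounds on $k$ and $s$, and the construction takes time $2^{\operatorname{polylog}N}$.

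Run the assumed algorithm within its time bound. Accept if its output selects one label per plane and is annihilated by $B$. A uniquely satisfiable formula is accepted with probability at least $2/3$. By Lemma 2.3, an unsatisfiable formula is never accepted. This contradicts the assumption on NP and proves case (a).

*Full spark.* Multiply $A$ and $y$ on the left by a matrix $R$ with $s$ rows, whose entries are independent uniform integers in $[1,10sm^s]$. In the uniquely satisfiable case, every $s$ columns of $A$ are independent. So every $s\times s$ minor of $RA$ is a nonzero polynomial of degree $s$ in the entries of $R$. By the Schwartz–Zippel lemma and a union bound, $RA$ has full spark with probability at least $9/10$. The input length remains polynomial in $m$, and the same acceptance test proves case (b). ∎

*Remark 1:* In case (b), the number of measurements exceeds $(k\log m)^C$ for every fixed $C$. So the $O(k\log m)$ guarantee for random matrices in [4] has no counterpart for matrices in general position, whatever efficient algorithm replaces OLS. Case (a) shows that the hard instances are also stable under noise. If $y=A\beta+e$, then every $k$-sparse $\beta'$ with $\|y-A\beta'\|_1\le\|e\|_1$ satisfies $\|\beta'-\beta\|_1\le8\|e\|_1$.

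*Remark 2:* The proof of (a) uses only the triangle inequality for the entries of $z$. It therefore works over any fixed field, with $|a|=1$ for every $a\ne0$. Over $\mathbb F_2$ it shows, under the same assumption, that one cannot efficiently correct $2^{(\log m)^\varepsilon}$ errors in all linear codes of length $m$ and minimum distance at least $2^{(\log m)^{1-\varepsilon}}$.

## 4. Hardness for Incoherent Measurements

Normalize the columns of $A$ to unit length. Let $\mu$ be the largest absolute inner product between distinct columns. Let $\lambda(s)$ be the minimum of $\|Az\|_2^2$ over $s$-sparse unit vectors $z$.

OLS recovers every $k$-sparse vector if $\mu<1/(2k-1)$ [2, 3]. Basis pursuit does so if $\lambda(Lk)\ge C_0/L$ for some integer $L$, where $C_0$ is an absolute constant [5]. Slightly weaker forms of these two conditions, even taken together, do not permit efficient recovery.

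**Theorem 4.1.** *Assume the randomized ETH. There is a constant $C$ with the following property. For all integers $c,L\ge2$, with $K=(c\log L)^C$, there is a $k$ such that no randomized algorithm running in time $O((nm)^c)$ solves the recovery problem for all $\{0,\pm1\}$ matrices with columns of equal norm and*
$$\mu\le\frac Kk,\qquad \lambda(Lk)\ge\frac1{KL}. \tag{4}$$

*Proof.* Take an instance of unambiguous 3-SAT with $N$ variables and bounded occurrences. Let $\rho=3$, and let $D\ge2$ be a constant to be chosen at the end.

Place the unknowns in independent random blocks. Give each equation with a single unknown a random block on the other side. Each resulting count has variance $O(N)$. By Chebyshev's inequality, with probability tending to one we may take $u=O(N/D^3)$ and $u'=O(N/D^6)$, spreading the padding equations evenly.

Put $r=3$ and $g=(8D)^2$, and substitute $x_i=t_i$ and $x_i'=t_i^{8D}$. This substitution is injective on polynomials with individual degrees below $8D$, so it does not change the set of solutions. Take
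$$\mathbb F=\mathbb F_q,\qquad\omega_a(t)=(t-a)^\sigma,$$
and use all local solutions as labels. There are $k=3q$ planes, and each line lies in exactly two of them. By the degree bounds, two distinct labels on a plane agree on at most $2g$ lines.

Let $\sigma$ be the least positive integer with $(g\sigma+1)Lk<2^\sigma$. Applying Lemma 2.1 to each free variable in turn shows that the system is $(Lk,\eta)$-lossless with $\eta=2g\sigma/q$. Choose a prime $q=(gL)^{O(1)}$ so large that
$$\eta\le\delta:=\frac{gL}{\sqrt q}\le10^{-5}(gL)^{-4}. \tag{5}$$
Here $\Gamma=54g^4$ and $\sigma=O(\log(DL))$.

Let $A$ consist of one row of ones followed by $B$, and let $y=(k,0,\dots,0)^\top$. We leave $A$ unnormalized in the proof. Its columns have squared norm $2q+1$, and distinct columns have inner product between $0$ and $2g+1$. Hence $\mu\le4g/k$.

Suppose the formula is uniquely satisfiable. Then $y=A\beta$ for the indicator $\beta$ of the true labels. Let $z$ be $Lk$-sparse, write $\|\cdot\|$ for the Euclidean norm, and put $\tau=\|Az\|/\sqrt q$. Call a plane *light* if $z$ has at most $\sqrt q$ nonzero entries on it, and *heavy* otherwise. There are at most $3L\sqrt q$ heavy planes.

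For a vector $v_\pi$ with at most $\sqrt q$ nonzero entries, let $C_{\pi,\ell}$ be the sum of $|v_\pi(f)v_\pi(f')|$ over ordered pairs of distinct labels that agree on $\ell$. Then
$$\frac1q\sum_\ell C_{\pi,\ell}\le\frac{2g}q\|v_\pi\|_1^2\le2\delta\|v_\pi\|^2 .$$
Consequently, every set $\mathcal L$ of lines of $\pi$ satisfies
$$\frac1q\sum_{\ell\in\mathcal L}\|v_{\pi,\ell}\|^2\le\Big(\frac{|\mathcal L|}q+2\delta\Big)\|v_\pi\|^2. \tag{6}$$
For the lines shared with heavy planes, the factor on the right is at most $5\delta$.

*False labels on light planes.* Let $v$ be the restriction of $z$ to these labels, and let $w=v^2$ entrywise. Let $b_{\pi,\ell}$ be $v_{\pi,\ell}$ with the coordinate of the true restriction set to zero. Then
$$\|\widehat w_{\pi,\ell}-b_{\pi,\ell}^2\|_1\le2C_{\pi,\ell}+\sum_{f}v_\pi(f)^2,$$
where the last sum runs over the false labels that agree with the true one on $\ell$. Summed over $\ell$ and divided by $q$, the right side is at most $6\delta\|v_\pi\|^2$.

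For light planes $\pi\sim\pi'$ we have $\|b_{\pi,\ell}-b_{\pi',\ell}\|\le\|z_{\pi,\ell}-z_{\pi',\ell}\|$. The Cauchy–Schwarz inequality and (6) give
$$\frac1q\sum_{\substack{\pi\sim\pi'\\ \text{both light}}}\|b_{\pi,\ell}^2-b_{\pi',\ell}^2\|_1\le3\tau\|v\|.$$
The pairs containing a heavy plane contribute at most $5\delta\|v\|^2$ to the corresponding sum. Lemma 2.2 now yields
$$\|v\|^2\le\Gamma\big(12\delta\|v\|^2+3\tau\|v\|\big).$$
By (5),
$$\|v\|\le6\Gamma\tau. \tag{7}$$

*Heavy planes.* Let $\pi$ be heavy and put $\theta=1/(48gL)$. Call a label $f$ in the support of $z_\pi$ *exposed* on a line $\ell$ if three conditions hold:

1. The other plane through $\ell$ is light.
2. At most $1/(2\theta)$ other labels in the support agree with $f$ on $\ell$.
3. Each such label $f'$ has $|z_\pi(f')|<\theta|z_\pi(f)|$.

Exposed labels have distinct restrictions to $\ell$, and each satisfies $|z_{\pi,\ell}(f|_\ell)|\ge|z_\pi(f)|/2$.

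For a uniformly random $\ell$, condition 1 fails with probability at most $1/4$. The expected number of other labels agreeing with $f$ is at most $Lkg/q=3gL$. So condition 2 fails with probability at most $1/8$.

If condition 3 fails, then for every $a<\theta^2z_\pi(f)^2$ the label $f$ shares its restriction with another member of $T_a=\{z_\pi^2>a\}$. At most $2(|T_a|-|T_a(\ell)|)$ members of $T_a$ share their restriction. Integrate over $a>0$ and apply (1). The expected sum of $z_\pi(f)^2$ over the labels violating condition 3 is then at most $2\eta\theta^{-2}\|z_\pi\|^2\le\|z_\pi\|^2/8$.

Thus the exposed labels carry on average at least half of $\|z_\pi\|^2$, and
$$\frac1q\sum_{\pi'\sim\pi,\ \pi'\text{ light}}\|z_{\pi,\ell}\|^2\ge\frac14\|z_\pi\|^2 .$$
Sum this over the heavy planes. Use $\|z_{\pi,\ell}\|^2\le2\|z_{\pi,\ell}-z_{\pi',\ell}\|^2+2\|z_{\pi',\ell}\|^2$, and apply (6) on the light planes. This gives
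$$\sum_{\pi\text{ heavy}}\|z_\pi\|^2\le8\tau^2+40\delta\|z\|^2. \tag{8}$$

*True labels.* Write $z=z^*+z'$, where $z^*$ is supported on the true labels and $z'$ on the false ones. By (7) and (8),
$$\|z'\|\le7\Gamma\tau+\sqrt{40\delta}\,\|z\|.$$
The Gram matrix of the true columns is the all-ones matrix plus the Laplacian of the complete tripartite graph with parts of size $q$. Its least eigenvalue is $2q$, so $\|Az^*\|^2\ge2q\|z^*\|^2$. Gershgorin's theorem gives $\|Az'\|^2\le8gLq\|z'\|^2$. Hence, by (5),
$$\|z\|\le\tau+3\sqrt{gL}\,\|z'\|\le22\,\Gamma\sqrt{gL}\,\tau+\tfrac12\|z\|.$$
After normalizing the columns, $\lambda(Lk)=\Omega\big(1/(g^9L)\big)$.

*Size.* A label consists of
$$O\big(\sigma(uD^2+u'D^4)\big)=O(\sigma N/D)$$
elements of $\mathbb F_q$. As $N\to\infty$, building $A$ and running an algorithm with time bound $O((nm)^c)$ therefore take time
$$2^{O(cN\log^2(DL)/D)} .$$
Choose $D=\lceil(c\log L)^{C'}\rceil$, with the constant $C'$ so large that this is $O(2^{\gamma_0N})$. Since $g=64D^2$, both bounds in (4) hold for a suitable $C$. The acceptance test from Theorem 3.1 then decides the formula, which contradicts the randomized ETH. ∎

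*Remark 3:* Take $L=2$ in (4). Every Gram matrix of $2k$ normalized columns then has its spectrum in $[1/(2K),\,1+2K]$, where $K$ is polynomial in $c$. So if an algorithm recovers signals for all matrices with restricted condition number $\kappa$ at order $2k$, the exponent of its running time must grow at least as a power of $\kappa$. For fixed $c$ and large $L$, the theorem shows that the condition $\lambda(Lk)\ge C_0/L$ is optimal up to a power of $\log L$.

## 5. Conclusion

We showed that the spark condition does not make sparse recovery tractable, even when it holds with a margin larger than any polynomial in the sparsity. We also showed that the coherence condition for OLS and the sparse eigenvalue condition for basis pursuit are close to the limit of all efficient methods. Both results concern worst-case matrices and signals. The first uses a randomized quasi-polynomial-time reduction, and we do not know whether a polynomial-time reduction exists.
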